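# When Does a Flat Posterior Predict Better? Exact Learning Curves for Flatness-Aware Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Flatness-aware stochastic gradient Langevin dynamics (fSGLD) targets the Gibbs measure of a Gaussian-smoothed loss, with smoothing scale $\sigma=\beta^{-(1+\eta)/4}$, $0<\eta<1$. We ask whether this flat posterior predicts better than the Bayes posterior. For well-specified analytic regression with Gaussian noise and $\beta$ equal to the sample size $n$, we compute its excess log loss, including the leading constant. Every model and target have a critical exponent $\eta_c\in[0,1)$. Below it, the flat posterior is worse than Bayes by a power of $n$. Above it, outside finitely many values of $\eta$, the loss is $\ell(\eta)/n+o(1/n)$ for a rational step function $\ell$. On a nondegenerate manifold of minimizers, flatness has no leading-order effect. For tanh networks with a fixed teacher, $\ell(\eta)$ stops growing with the width, while the Bayes coefficient diverges. For an erf network with two neurons, the recommended value $\eta=0.1$ gives loss at least of order $n^{-11/15}$, and no $\eta<1$ is safe for all erf networks.

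## 1. Introduction

Several recent samplers favor flat regions of the loss landscape in order to improve Bayesian model averaging (Nguyen et al., 2023; Li & Zhang, 2024; Lim et al., 2025). A particularly simple one is fSGLD (Bruno et al., 2026), which evaluates each gradient at a Gaussian perturbation of the iterate. Under the coupling $\sigma=\beta^{-(1+\eta)/4}$, its authors compare its law with the Gibbs measure of a Hessian-trace regularized objective. They treat $\eta$ as a technical constant, set $\eta=0.1$, and report improved predictive log-likelihood.

These guarantees describe which distribution is sampled. They leave open whether that distribution predicts better than the one it replaces.

For the Bayes posterior, predictive performance is known exactly. Its excess log loss is $\ell_{\rm B}/n+o(1/n)$, where $\ell_{\rm B}$ is the real log canonical threshold of the model (Watanabe, 2001; 2009). That theorem requires a fixed prior. The flatness bias acts like a prior that concentrates at a polynomial rate in $n$, and so falls outside it.

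In this work, we determine the learning curve of the flat posterior and show that it depends essentially on $\eta$. Two geometric quantities control it. The first measures how much curvature can be removed at the price of a small misfit, and decides whether the rate $1/n$ survives. The second is the volume of parameters that are both accurate and nearly flattest, and determines the constant. Applied to two-layer networks, they show that flatness can improve on Bayes by an arbitrarily large factor, and can also lose by a power of $n$.

## 2. Problem Setting and the Flat Posterior

**Notation.** The parameter set is $\Theta=[-B,B]^d$. The input $X\in\mathbb R^p$ has compact support $\mathcal X$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm under the law of $X$, and $\|\cdot\|_\infty$ for the norm of $C(\mathcal X)$. Constants $c,C>0$ are independent of $n$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants.

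### 2.1. Flat Posteriors and Their Prediction Error

We observe $n$ independent copies of $(X,Y)$, where $Y=f_*(X)+Z$ and $Z\sim\mathcal N(0,1)$ is independent of $X$. For a model $(f_\theta)$ and $\epsilon\sim\mathcal N(0,\sigma^2I_d)$, define
$$
u_n(\theta)=\frac1{2n}\sum_{i=1}^n(Y_i-f_\theta(X_i))^2,\qquad g_n(\theta)=\mathbb E_\epsilon u_n(\theta+\epsilon),\qquad v_n=u_n+\frac{\sigma^2}2\operatorname{tr}\nabla^2u_n .
$$
We use the Bayesian temperature and the fSGLD coupling:
$$
\beta=n,\qquad \sigma=n^{-(1+\eta)/4},\qquad \kappa:=n\sigma^2=n^\tau,\qquad \tau:=\frac{1-\eta}2 .
$$
Given a prior density $\varphi$ on $\Theta$, the two Gibbs measures of Bruno et al. become
$$
\pi_n^{\rm fSGLD}\propto e^{-ng_n}\varphi,\qquad \pi_n^\star\propto e^{-nv_n}\varphi .
$$
We call either one the *flat posterior* and write $\langle\cdot\rangle$ for its expectation. All results hold for both. With $\mathsf N$ the standard normal density and $(X,Y)$ a fresh observation, the excess log loss of model averaging is
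$$
G_n=\mathbb E\log\frac{\mathsf N(Y-f_*(X))}{\langle \mathsf N(Y-f_\theta(X))\rangle}.
$$

### 2.2. Why Does the Flatness Bias Change Prediction?

This subsection is informal apart from the definitions. Put
$$
h_\theta=f_\theta-f_*,\qquad T(\theta)=\mathbb E|\nabla_\theta f_\theta(X)|^2,\qquad T_*=\min\{T(\theta):\theta\in\Theta,\ h_\theta=0\}.
$$
When $h_\theta=0$, $T(\theta)$ is the Hessian trace of the population loss. The parameters attaining $T_*$ are the *flattest minimizers*.

Smoothing a squared loss adds the variance of the perturbed prediction, which is approximately $\sigma^2T$. The flat posterior therefore resembles a Bayes posterior with prior $e^{-\kappa T/2}\varphi$. This prior can suppress directions that would otherwise fit noise. It can also move the posterior away from $f_*$, because a misfit $r$ costs $nr^2/2$ while lowering $T$ by $\omega$ gains $\kappa\omega/2$. At a singular minimizer, $\omega$ can be much larger than $r$.

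## 3. Theoretical Results

We state the assumptions, introduce the two geometric quantities, and then give the learning curve.

### 3.1. Assumptions

**Assumption 3.1 (Regularity).** The map $(\theta,x)\mapsto f_\theta(x)$ is real analytic on $\mathbb R^d\times\mathbb R^p$. Its $\theta$-derivatives of order at most three grow at most polynomially in $\theta$, uniformly on $\mathcal X$. The prior $\varphi$ is smooth and positive on $\Theta$.

**Assumption 3.2 (Realizability).** We have $h_\theta=0$ on $\mathcal X$ for some, but not all, $\theta\in\Theta$.

Both assumptions are in force throughout. We assume neither identifiability nor any nondegeneracy of the Hessian. For comparison, Watanabe's theorem states that the Bayes posterior, proportional to $e^{-nu_n}\varphi$, has excess log loss $\ell_{\rm B}/n+o(1/n)$, where
$$
\ell_{\rm B}=-\lim_{n\to\infty}\frac{\log\operatorname{vol}\{\theta\in\Theta:\|h_\theta\|\le n^{-1/2}\}}{\log n}.
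$$

### 3.2. Geometry of the Flattest Minimizers

For $r\ge0$ and $0<\tau<1/2$, define
$$
\omega(r)=T_*-\min\{T(\theta):\theta\in\Theta,\ \|h_\theta\|\le r\},
$$
$$
\Lambda(\tau)=-\lim_{n\to\infty}\frac{\log\operatorname{vol}\{\theta\in\Theta:\|h_\theta\|\le n^{-1/2},\ |T(\theta)-T_*|\le n^{-\tau}\}}{\log n}.\tag{1}
$$

**Proposition 3.3.** *Either $\omega$ vanishes near zero, in which case we set $\gamma=\infty$, or $\omega(r)\sim c_0r^\gamma$ as $r\downarrow0$ for some $c_0>0$ and rational $\gamma>0$. The limit (1) exists. The function $\Lambda$ is continuous and piecewise affine, with finitely many pieces and rational coefficients.*

The proof is in Appendix B. Define the *critical exponent* and, away from the breakpoints of $\Lambda$, the *flat learning coefficient*:
$$
\eta_c=\max\{0,1-\gamma\},\qquad \ell(\eta)=\Lambda(\tau)-\tau\Lambda'(\tau).
$$

### 3.3. Exact Learning Curves

**Theorem 3.4.** *Let $\eta\in(0,1)$.*

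*(a) If $\eta<\eta_c$, then*
$$
G_n\sim\frac12\Big(\frac{c_0\gamma}2\Big)^{\frac2{2-\gamma}}\,n^{-\frac{1+\eta}{2-\gamma}},\qquad\text{where }\ \frac{1+\eta}{2-\gamma}<1 .
$$

*(b) If $\eta\ge\eta_c$, then $G_n=O(1/n)$. Outside a finite set of rational values of $\eta$,*
$$
G_n=\frac{\ell(\eta)}n+o\Big(\frac1n\Big).
$$

The proof is in Appendix C. For the Bayes posterior, the volume exponent is itself the prediction coefficient. For the flat posterior, the coefficient is the intercept of the tangent line to $\Lambda$: the term $\tau\Lambda'(\tau)$ accounts for volume removed by the flatness constraint, and costs nothing in prediction.

**Corollary 3.5.** *We always have $\ell(\eta)\le d/2$. Moreover:*

*(i) For all $\eta$ sufficiently close to $1$, $\ell(\eta)\ge\ell_{\rm B}$.*

*(ii) Suppose that, near $\Theta$, the set $\{h_\theta=0\}$ is a manifold of codimension $r$ on which the population Hessian has rank $r$. Suppose also that the flattest minimizers are interior to $\Theta$. Then $\eta_c=0$ and $\ell(\eta)=\ell_{\rm B}=r/2$.*

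**Remark 3.6.** By (i), a weak flatness bias never improves the leading term. Part (ii) covers the manifold assumption common in analyses of flat minima. Under that assumption, no exponent in the fSGLD range changes the coefficient.

## 4. Applications to Neural Networks

Throughout this section, $X$ is uniform on $[-1,1]^p$. The proofs are in Appendix D.

### 4.1. Tanh Networks: A Width-Independent Coefficient

Consider the student and teacher
$$
f_\theta(x)=\sum_{s=1}^ma_s\tanh(w_s\cdot x),\qquad f_*(x)=\sum_{l=1}^{m_0}\alpha_l\tanh(\nu_l\cdot x),\qquad 0\le m_0\le m .
$$
The teacher's weights lie in $(-B,B)$, with $\alpha_l\ne0$, $\nu_l\ne0$, and $\nu_l\ne\pm\nu_{l'}$ for $l\ne l'$. Set
$$
q_0(w)=\mathbb E\tanh^2(w\cdot X),\qquad q_1(w)=\mathbb E\big[|X|^2\operatorname{sech}^4(w\cdot X)\big].
$$
Let $(k_l)$ minimize
$$
\sum_l\Big(k_lq_0(\nu_l)+\frac{\alpha_l^2q_1(\nu_l)}{k_l}\Big)\quad\text{over integers }k_l\ge1\text{ with }\sum_lk_l\le m.\tag{2}
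$$
We assume the minimizer is unique, as it is for almost every $(\alpha_l)$. The flattest student splits teacher neuron $l$ into $k_l$ copies. It uses $k=\sum_lk_l$ neurons and leaves $N=m-k$ idle.

Let $j=\lfloor1/(1-\eta)\rfloor$, and let $D_j$ be the dimension of the space of odd polynomials of degree at most $2j-1$ in $p$ variables. Finally, put
$$
y_N=\frac{N+i^2+i}{2i+1}\quad\text{with } i=\lfloor\sqrt N\rfloor,\qquad\text{so that }\ \lfloor\sqrt N\rfloor\le y_N\le\sqrt N .
$$

**Theorem 4.1.** *For this model $\eta_c=0$. Outside a finite set of rational $\eta$,*
$$
nG_n\longrightarrow\frac{m_0(p+1)}2+\frac{p(k-m_0)}4+\frac K2,
$$
*where $K$ depends only on $N,p,\eta$, vanishes for $N=0$, and satisfies*

- *(a) $K=D_j$ if $N\ge2jD_j+2$;*
- *(b) $K=\min\{N,p\}$ if $\eta<1/2$;*
- *(c) $K=\min\{y_N,j\}$ if $p=1$.*

*The Bayes coefficient satisfies $\ell_{\rm B}\ge y_m/2$. For $p=1$, it also satisfies $\ell_{\rm B}\le m_0+y_{m-m_0}/2$.*

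For a fixed teacher, $k$ is eventually constant in $m$. Hence, for every irrational $\eta$, $\lim nG_n$ is the same at all large widths, whereas $\ell_{\rm B}\ge\lfloor\sqrt m\rfloor/2$. Arbitrarily many idle neurons cost only as much as a polynomial regression whose degree is set by $\eta$.

The comparison reverses when the teacher's output weight is large enough that $k=m$. For $p=m_0=1$, the flat coefficient is then $(m+3)/4$, while $\ell_{\rm B}\le1+\frac12\sqrt{m-1}$.

### 4.2. Erf Networks: Loss of the Parametric Rate

Let $p=1$, $B>2$, and $\phi(z)=\int_0^ze^{-s^2/2}\,\mathrm ds$. Consider a student with biases and a one-neuron teacher:
$$
f_\theta(x)=\sum_{s=1}^ma_s\phi(w_sx+b_s),\qquad f_*(x)=2m\,\phi(x).
$$

**Theorem 4.2.** *For every $m\ge2$ and $\eta<1/2$, we have $G_n\ge c\,n^{-2(1+\eta)/3}$ for large $n$. Moreover, for every integer $t\ge3$ there is a width $m$ such that, for all $\eta<\frac{t-1}{t+1}$ and large $n$,*
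$$
G_n\ge c\,n^{-\frac{1+\eta}2\cdot\frac{t+1}t}.
$$

At $m=2$ and $\eta=0.1$, the lower bound is $n^{-11/15}$, while Bayes attains $1/n$. Taking $t$ large shows that every $\eta<1$ loses the parametric rate on some network. These examples are asymptotically the worst possible, since Theorem 3.4 gives $G_n=o(n^{-(1+\eta)/2})$ for every model.

## 5. Related Work and Discussions

**Flat Posteriors.** Bruno et al. (2026) give sampling and optimization bounds for a fixed objective. Nguyen et al. (2023) and Lim et al. (2025) support flat Bayesian inference by upper bounds on the test loss. Such bounds cannot determine which of two posteriors predicts better. The interpretation of weight noise as a derivative penalty is classical (An, 1996).

**Singular Learning Theory.** The closest earlier result is Watanabe's theorem. We borrow his normal form for the model and his use of radial and Gaussian integration by parts. Recent extensions include PAC-Bayes bounds for Gibbs posteriors (Wang & Yang, 2026) and the selection of singular minimizers by annealing (Wang & Zhu, 2026). Our setting has a second scale $\kappa$, which produces the transition at $\eta_c$ and the correction $-\tau\Lambda'(\tau)$. Piecewise linear thresholds for several functions also occur in algebraic geometry, as LCT-polytopes (Libgober & Mustață, 2011).

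**Two-Layer Networks.** Aoyagi & Watanabe (2005) proved that $\ell_{\rm B}=y_m/2$ for the tanh model with $p=1$ and $f_*=0$. We use this for the Bayes bounds in Theorem 4.1. Kurumadani (2026) and Watanabe (2026) give more general upper bounds on Bayes coefficients. Vardhan et al. (2026) and Annesi et al. (2026) relate flatness to generalization for empirical minimizers. Neuron splitting goes back to Fukumizu & Amari (2000). The cancellation used in Theorem 4.2 is the heat-equation degeneracy that Ho & Nguyen (2016) exploit for Gaussian mixtures.

## 6. Conclusion and Limitations

We computed the learning curve of the flat posterior under the fSGLD coupling. The exponent $\eta$ determines whether the parametric rate holds and, when it does, the leading constant. Both unbounded gains and polynomial losses relative to Bayes occur in two-layer networks.

**Limitations and Future Directions.** The results concern Gibbs measures on a compact box, with the model fixed as $n\to\infty$. They do not address mixing or discretization. We assume well-specified Gaussian regression and $\beta=n$, whereas the optimization experiments of Bruno et al. use classification and colder temperatures. At the finitely many exceptional exponents we prove only $G_n=O(1/n)$, and we have not identified those exponents for tanh networks.

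## A. Appendix Roadmap

- Appendix B proves Proposition 3.3 and a scale invariance property of the flatness-weighted prior.
- Appendix C proves Theorem 3.4 and Corollary 3.5.
- Appendix D proves Theorems 4.1 and 4.2.

## B. Geometry of the Flatness-Weighted Prior

### B.1. Normal Form

Let $S(\theta)=\big((T(\theta)-T_*)^2+\|h_\theta\|^2\big)^{1/2}$.

**Lemma B.1.** *There are finitely many analytic charts $\Phi:[0,1]^d\to\Theta$, injective on the open cube, whose images cover $\Theta$. In each chart,*
$$
h_{\Phi(z)}=z^{\mathbf a}\tilde h(z),\qquad S(\Phi(z))=z^{\mathbf b}\tilde S(z),\qquad |\det D\Phi(z)|\asymp z^{\mathbf c-\mathbf 1}.
$$
*Here $\mathbf a\ge\mathbf b\ge0$ and $\mathbf c\ge\mathbf 1$ are integer vectors, $\tilde S$ is continuous and positive, and $\tilde h:[0,1]^d\to C(\mathcal X)\setminus\{0\}$ is Lipschitz. The measure $\varphi\,\mathrm d\theta$ is the sum of the images of measures $\tilde\varphi(z)z^{\mathbf c-\mathbf 1}\mathrm dz$, with $\tilde\varphi\ge0$ continuous.*

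*Proof.* We use Hironaka's theorem in the following form (Atiyah, 1970; Watanabe, 2009). Given a nonzero real analytic function $F$, there is a proper analytic map from a $d$-dimensional manifold onto a neighborhood of $\Theta$ that is an isomorphism over $\{F\ne0\}$. In suitable local coordinates, its Jacobian and the pullback of $F$ are monomials times nonvanishing functions.

Apply this to the product of $\|h_\theta\|^2$, $S^2$, and the $2d$ affine functions defining $\Theta$. Each factor then has the same local form. The exponents of the first two are even, because these functions are nonnegative. Cover the preimage of $\Theta$ by finitely many coordinate cubes and take a subordinate partition of unity. Split the cubes into orthants and keep those mapped into $\Theta$. Their images are compact and together have full measure, so they cover $\Theta$.

If $a_i\ge1$, then $h_{\Phi(z)}$ vanishes in $C(\mathcal X)$ on $\{z_i=0\}$, so it is smoothly divisible by $z_i$. Repeated division gives $\tilde h$, with $\|\tilde h\|>0$. Finally, $\|h\|\le S$ gives $\mathbf a\ge\mathbf b$. ∎

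Let $\mathcal S\subset C(\mathcal X)$ be the set of all $\tilde h(z)/\|\tilde h(z)\|$. It is compact, with covering numbers $O(\delta^{-d})$ at scale $\delta$. Every $h_\theta$ lies in the locally compact cone $\mathcal C=[0,\infty)\mathcal S$. In particular,
$$
\|h_\theta\|_\infty\le C\|h_\theta\|.\tag{3}
$$

### B.2. Proof of Proposition 3.3

**Lemma B.2.** *Let $\mathbf c$ have positive entries. For $L\ge1$ and $D\ge0$, set*
$$
P=\{y\in\mathbb R_+^d:Ay\ge\mathbf r\},\qquad P(L,D)=\{t\in\mathbb R^d_+:At\ge L\mathbf r-D\mathbf 1\}.
$$
*If $P$ is nonempty, let $\mathbf c\cdot y$ attain its minimum $\Lambda_P$ on the face $Q$ of $P$. Then*
$$
\int_{P(L,D)}e^{-\mathbf c\cdot t}\,\mathrm dt\le Ce^{CD}e^{-\Lambda_PL}L^{\dim Q}.
$$
*If $P$ is empty, then so is $P(L,D)$ for fixed $D$ and large $L$.*

*Proof.* The last claim follows from Farkas' lemma. For the first, Hoffman (1952) bounds the distance to a nonempty polyhedron by a constant, depending only on its constraint matrix, times the largest constraint violation. Thus, on $P(L,D)$,
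$$
\operatorname{dist}(t,LQ)\le C\big(D+(\mathbf c\cdot t-\Lambda_PL)_+\big).
$$
If $\mathbf c\cdot t<\Lambda_PL$, this gives $\operatorname{dist}(t,LQ)\le CD$, and hence $\mathbf c\cdot t\ge\Lambda_PL-CD$. In all cases, therefore,
$$
\mathbf c\cdot t\ge\Lambda_PL+c\operatorname{dist}(t,LQ)-CD .
$$
Since $Q$ is compact, $\int e^{-c\operatorname{dist}(t,LQ)}\mathrm dt\le CL^{\dim Q}$. ∎

*Proof of Proposition 3.3.* The function $\omega$ is globally subanalytic and nondecreasing, and $\omega(r)\to0$ as $r\to0$ by compactness. Such a function has a convergent expansion in a fractional power of $r$ (van den Dries, 1986). This proves the first claim.

Put $L=\log n$ and $z_i=e^{-t_i}$, so that $z^{\mathbf c-\mathbf 1}\mathrm dz=e^{-\mathbf c\cdot t}\mathrm dt$. In a chart with $\mathbf b=0$, the function $S$ is bounded away from zero, so the chart eventually misses the set in (1). To every other chart associate
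$$
P=\{y\in\mathbb R_+^d:\mathbf a\cdot y\ge\tfrac12,\ \mathbf b\cdot y\ge\tau\},\qquad\Lambda_\Phi(\tau)=\min_P\mathbf c\cdot y,\tag{4}
$$
with optimal face $Q_\Phi$. Let $V_n=\sum_\Phi n^{-\Lambda_\Phi(\tau)}L^{\dim Q_\Phi}$. Lemma B.2 gives, for $r,r'\ge1$,
$$
\operatorname{vol}\{\sqrt n\|h\|\le r,\ \kappa S\le r'\}\le C(rr')^CV_n\tag{5}
$$
within these charts.

Conversely, the region $\{\sqrt n\|h\|\le1,\ \kappa S\le1\}$ contains $LQ_\Phi+O$ in the $t$-coordinates, where $O$ is a fixed unit cube sufficiently far inside the positive orthant. Its volume in $\Theta$ is therefore at least $cV_n$.

The set in (1) contains this region and is contained in $\{\sqrt n\|h\|\le1,\ \kappa S\le2\}$. Hence $\Lambda=\min_\Phi\Lambda_\Phi$. Each $\Lambda_\Phi$ is the value of a rational linear program with parameter $\tau$, so it is continuous and has finitely many rational affine pieces. ∎

### B.3. Scale Invariance

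Write $\bar h=\sqrt n\,h_\theta$ and $R=\|\bar h\|$. Let $\mu_n\propto e^{-\kappa S/2}\varphi\,\mathrm d\theta$, normalized by $\mu_n(R\le1)=1$. Let $\mathfrak m_n$ be its image in $\mathcal C$ under $\theta\mapsto\bar h$.

**Lemma B.3.** *For $r\ge1$, $\mathfrak m_n(R\le r)\le Cr^C$. Outside a finite set of rational $\tau$, every vague limit point $\mathfrak m$ of $(\mathfrak m_n)$ is nonzero and satisfies*
$$
\int F(s\bar h)\,\mathrm d\mathfrak m=s^{-2\ell(\eta)}\int F(\bar h)\,\mathrm d\mathfrak m\qquad(s>0,\ F\in C_c(\mathcal C)).\tag{6}
$$

*Proof.* Charts with $\mathbf b=0$ have unnormalized mass $O(e^{-c\kappa})$, which is negligible. For the others, sum (5) over the shells $i\le\kappa S<i+1$. Together with the lower bound above, this shows that the normalizing constant is $\asymp V_n$ and proves the growth bound. Limit points are nonzero because $\{R\le1\}$ is compact.

Exclude the breakpoints of all $\Lambda_\Phi$, the intersections of distinct affine pieces, and the ratios $b_i/(2a_i)$ with $a_i>0$. Charts with $\Lambda_\Phi(\tau)>\Lambda(\tau)$ contribute $o(V_n)$. Fix any other chart, so that $\Lambda_\Phi=\Lambda$ near $\tau$. Call a constraint in (4), including a constraint $y_i\ge0$, *tight* if it is an equality throughout $Q_\Phi$, and *loose* otherwise. Let $I$ index the tight coordinate constraints.

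*Step 1: a scaling direction.* Linear programming duality gives
$$
\mathbf c=\lambda_1\mathbf a+\lambda_2\mathbf b+\mathbf c',
$$
where $\lambda_1,\lambda_2\ge0$ vanish when their constraints are loose, and $\mathbf c'\ge0$ is supported on $I$. Thus $\Lambda_\Phi(\tau')\ge\lambda_1/2+\lambda_2\tau'$ for all $\tau'$, with equality at $\tau$. It follows that $\lambda_1=2\ell(\eta)$.

Choose $\mathbf v$ vanishing on $I$, with $\mathbf a\cdot\mathbf v=1$ if the $\mathbf a$-constraint is tight and $\mathbf b\cdot\mathbf v=0$ if the $\mathbf b$-constraint is tight. This is possible in each case:

- If the $\mathbf a$-constraint is loose, take $\mathbf v=0$.
- If it is tight and the $\mathbf b$-constraint is loose, take $\mathbf v=2y$ with $y\in Q_\Phi$.
- If both are tight, the restrictions of $\mathbf a$ and $\mathbf b$ to the coordinates outside $I$ are linearly independent. Otherwise $\mathbf b=2\tau\mathbf a$ on those coordinates, which we excluded.

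In every case, $\mathbf c\cdot\mathbf v=2\ell(\eta)$.

*Step 2: loose constraints have diverging slack.* In the $t$-coordinates, the slacks are $t_i$, $\mathbf a\cdot t-L/2$, and $\mathbf b\cdot t-\tau L$. The chart's unnormalized integrand is
$$
J_F(t)=F\big(\sqrt n\,z^{\mathbf a}\tilde h(z)\big)\exp\big(-\tfrac\kappa2z^{\mathbf b}\tilde S(z)\big)\tilde\varphi(z)e^{-\mathbf c\cdot t}.
$$
It is dominated by $\bar J=C\mathbf 1_{\{R\le C\}}e^{-c\kappa S}e^{-\mathbf c\cdot t}$. By (5), $\int\bar J=O(V_n)$, and the part with $\kappa S>r'$ is an arbitrarily small multiple of $V_n$ for large $r'$.

Add the reverse of a loose constraint to (4). The new program is infeasible, has a larger value, or has an optimal face of smaller dimension. By Lemma B.2, the integral of $\bar J$ over the set where that slack is at most $D$ is $o(V_n)$, for each fixed $D$. We may therefore choose $D_n\to\infty$ so slowly that the same holds with $D=2D_n$.

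*Step 3: translation.* Fix $s>0$. Let $\Omega_n\subset\mathbb R_+^d$ be the set where all loose slacks exceed $D_n$. For large $n$, the translate $\Omega_n-(\log s)\mathbf v$ lies in $\mathbb R^d_+$ and contains the set where these slacks exceed $2D_n$. Both sets thus carry all but $o(V_n)$ of the integrals.

On $\Omega_n$, this translation fixes $z_i$ for $i\in I$, and all other $z_i$ tend to zero uniformly. So $\tilde h,\tilde S,\tilde\varphi$ change by $o(1)$. The quantity $\kappa z^{\mathbf b}$ is either unchanged or uniformly $o(1)$. The quantity $\sqrt n z^{\mathbf a}$ is either multiplied by $s$ or uniformly $o(1)$. By uniform continuity,
$$
J_F\big(t-(\log s)\mathbf v\big)=s^{2\ell(\eta)}J_{F(s\,\cdot)}(t)+o(1)\bar J(t)\qquad\text{on }\Omega_n .
$$
Integrating and summing over the charts proves (6). ∎

## C. Proofs of the Results in Section 3.3

### C.1. Reduction to a Posterior Moment

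Let $(\cdot,\cdot)_n$, $\|\cdot\|_n$, and $T_n$ be the empirical versions of the $L^2$ inner product, its norm, and $T$. Hoeffding's inequality on a net of polynomial size gives
$$
\sup_{e,e'\in\mathcal S}|(e,e')_n-(e,e')|+\sup_\Theta|T_n-T|\le n^{-1/2}\log n,\tag{7}
$$
except with probability smaller than every power of $1/n$. By Jensen's inequality, the excess log loss given the data lies in $[0,\sup_\Theta\|h\|^2/2]$, so the exceptional event is negligible. From now on, we condition on an arbitrary sequence of inputs satisfying (7). Thus $\mathbb E$ and $G_n$ refer to the conditional law.

For $\pi_n^\star$, put $\rho_\theta=\frac12\Delta_\theta f_\theta$. For $\pi_n^{\rm fSGLD}$, put
$$
\rho_\theta=\sigma^{-2}(\mathbb E_\epsilon f_{\theta+\epsilon}-f_\theta)=\frac12\int_0^1\mathbb E_\epsilon\Delta_\theta f_{\theta+\sqrt s\epsilon}\,\mathrm ds .
$$
In both cases, $\theta\mapsto\rho_\theta\in C(\mathcal X)$ is bounded and Lipschitz, uniformly in $n$. Define
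$$
W(e)=n^{-1/2}\sum_iZ_ie(X_i),\qquad\Xi=\sup_{e\in\mathcal S}|W(e)|+\sup_\theta|W(\rho_\theta)|.
$$
The index sets have uniformly polynomial covering numbers. Dudley's entropy bound and Gaussian concentration show that $\Xi$ has uniformly sub-Gaussian tails and that $W$ is tight in $C(\mathcal S)$. Note that $|W(\bar h)|\le\Xi R$.

**Lemma C.1.** *Let $\varepsilon_n=Cn^{-\eta/2}\log n$. Up to an additive constant, the log density of the flat posterior with respect to $\varphi\,\mathrm d\theta$ is*
$$
\mathcal L(\theta)=W(\bar h)-\frac{R^2}2-\frac\kappa2(T-T_*)+\mathrm{err},\qquad|\mathrm{err}|\le\varepsilon_n(1+\Xi+R^2).\tag{8}
$$
*Moreover,*
$$
2nG_n=\mathbb E\langle R^2-W(\bar h)\rangle+O\big(\varepsilon_n(1+\mathbb E\langle R^2\rangle)+n^{-1/2}\mathbb E\langle R^3\rangle\big).\tag{9}
$$

*Proof.* Taylor's theorem and the vanishing of odd Gaussian moments give $\operatorname{Var}_\epsilon f_{\theta+\epsilon}=\sigma^2|\nabla_\theta f_\theta|^2+O(\sigma^4)$. Write $h_i,\rho_i$ for the values at $X_i$. The bias-variance decomposition for $g_n$, and direct differentiation for $v_n$, show that both $ng_n$ and $nv_n$ have the form
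$$
\frac12\sum_i(Z_i-h_i-\sigma^2\rho_i)^2+\frac\kappa2T_n+O(n\sigma^4),\tag{10}
$$
where the remainder does not depend on $(Z_i)$. Expanding the square and using (7) and $\sqrt n\sigma^2=n^{-\eta/2}$ gives (8).

For a test point $(x,f_*(x)+Z)$, the excess log loss is $-\log\langle e^{\mathsf V}\rangle$, where $\mathsf V=Zh(x)-h(x)^2/2$. Since $h$ is bounded, Taylor expansion of $s\mapsto\log\langle e^{s\mathsf V}\rangle$ gives
$$
\log\langle e^{\mathsf V}\rangle=\langle\mathsf V\rangle+\tfrac12\big(\langle\mathsf V^2\rangle-\langle\mathsf V\rangle^2\big)+O\big(e^{C(1+|Z|)}\langle|h(x)|^3\rangle\big).
$$
Averaging over the test point and using (3), we obtain
$$
2nG_n=\mathbb E\|\langle\bar h\rangle\|^2+O(n^{-1/2}\mathbb E\langle R^3\rangle).
$$

By (10), $\partial_{Z_i}\langle h_i\rangle$ is the posterior covariance of $h_i$ and $h_i+\sigma^2\rho_i$. Gaussian integration by parts therefore gives
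$$
\mathbb E\langle W(\bar h)\rangle=\mathbb E\langle\|\bar h\|_n^2\rangle-\mathbb E\|\langle\bar h\rangle\|_n^2+O(\sqrt n\sigma^2\,\mathbb E\langle R\rangle).
$$
The quantity $\|\langle\bar h\rangle\|_n^2$ is the average of $(\bar h,\bar h')_n$ over two independent posterior draws. By (7), replacing both empirical norms by $\|\cdot\|$ costs $O(\varepsilon_n\mathbb E\langle R^2\rangle)$. This proves (9). ∎

### C.2. Proof of Theorem 3.4(a)

Here $\gamma<1-\eta$. Set
$$
r_n=(c_0\gamma\sigma^2/2)^{1/(2-\gamma)},\qquad R_n=\sqrt n\,r_n,\qquad s=R/R_n .
$$
Then $r_n\to0$, while $R_n$ grows as a positive power of $n$. We have $\omega(r)\sim c_0r^\gamma$ at zero and $\omega(r)\le Cr^\gamma$ for all $r$. Hence, uniformly in $s\ge0$,
$$
\frac\kappa2\,\omega(sr_n)=R_n^2\Big(\frac{s^\gamma}\gamma+o(1)(1+s^2)\Big).
$$
Let $\psi(s)=s^\gamma/\gamma-s^2/2$. Since $\psi'(1)=0$ and $\psi''\le-1$, we have $\psi(s)\le\psi(1)-(s-1)^2/2$. On the event $\{\Xi\le\log n\}$, (8) and $T_*-T\le\omega(\|h\|)$ give
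$$
\mathcal L\le R_n^2\big(\psi(1)-\tfrac12(s-1)^2+o(1)(1+s^2)\big).
$$

Choose $\theta_n$ attaining the minimum in the definition of $\omega(r_n)$. On its $n^{-2}$-neighborhood in $\Theta$, which has volume at least $cn^{-2d}$, we have $\mathcal L\ge R_n^2(\psi(1)-o(1))$. Thus, for each $\delta>0$, the posterior mass of $\{|s-1|>\delta\}$ is eventually at most $e^{-c_\delta R_n^2}$.

Always $R\le C\sqrt n$, and $\mathbb P(\Xi>\log n)$ is smaller than every power of $1/n$. Therefore $\mathbb E\langle R^q\rangle\sim R_n^q$ for $q=2,3$. By Cauchy–Schwarz, $\mathbb E|\langle W(\bar h)\rangle|=O(R_n)$. Now (9) gives $2nG_n\sim R_n^2$, that is, $G_n\sim r_n^2/2$. ∎

### C.3. Proof of Theorem 3.4(b)

We have
$$
|S-(T-T_*)|\le\|h\|+2\omega(\|h\|)\le C\|h\|^{1-\eta_c}.
$$
By (8), the posterior density with respect to $\mu_n$ is proportional to $\exp(W(\bar h)-R^2/2+\mathrm{err}')$, where
$$
|\mathrm{err}'|\le\varepsilon_n(1+\Xi+R^2)+Cn^{(\eta_c-\eta)/2}(1+R).
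$$
Restricting to $\{R\le1\}$ shows that the normalizing constant is at least $e^{-C(1+\Xi)}$. The normalized density is therefore at most $e^{-R^2/8}$ on $\{R\ge C(1+\Xi)\}$. The growth bound of Lemma B.3 gives
$$
\langle R^q\rangle\le C_q(1+\Xi)^q\qquad\text{for all }q\ge1.\tag{11}
$$
Together with (9), this proves $G_n=O(1/n)$.

Now let $\eta>\eta_c$, with $\tau$ outside the exceptional set of Lemma B.3. Since $\Xi$ is tight and $\mathfrak m_n$ has polynomial growth, deleting $\mathrm{err}'$ changes $\langle R^2-W(\bar h)\rangle$ by a quantity tending to zero in probability.

From any subsequence, extract another along which $\mathfrak m_n\to\mathfrak m$ vaguely and $W$ converges in law in $C(\mathcal S)$. By Skorokhod's representation, we may assume $W\to W_\infty$ uniformly on $\mathcal S$, almost surely. Extend $W_\infty$ to $\mathcal C$ by positive homogeneity, and define
$$
\mathcal Z(s)=\int\exp\big(sW_\infty(\bar h)-s^2R^2/2\big)\,\mathrm d\mathfrak m\in(0,\infty),\qquad s>0.
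$$
Vague convergence and the growth bound give
$$
\langle R^2-W(\bar h)\rangle\longrightarrow-\mathcal Z'(1)/\mathcal Z(1).
$$
By (6), $\mathcal Z(s)=s^{-2\ell(\eta)}\mathcal Z(1)$. The limit is thus $2\ell(\eta)$, regardless of $\mathfrak m$ and $W_\infty$. The original sequence converges in probability to this constant, and it is uniformly integrable by (11). Equation (9) gives $nG_n\to\ell(\eta)$. ∎

### C.4. Proof of Corollary 3.5

The set in (1) contains the $cn^{-1/2}$-neighborhood in $\Theta$ of a flattest minimizer, so $\Lambda\le d/2$. Since $\Lambda$ is nondecreasing, $\ell\le\Lambda\le d/2$. Also, $\Lambda\ge\ell_{\rm B}$ by inclusion. On the first affine piece, $\ell=\Lambda(0+)\ge\ell_{\rm B}$, which proves (i).

By compactness, only neighborhoods of the flattest minimizers matter for $\omega$ near zero and for (1). Under (ii), these neighborhoods have coordinates $(y,z)\in\mathbb R^r\times\mathbb R^{d-r}$ with
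$$
\|h\|\asymp|y|,\qquad T(y,z)=T(0,z)+O(|y|),\qquad T(0,z)\ge T_* .
$$
Thus $\gamma\ge1$. The volume in (1) is comparable to $n^{-r/2}$ times the volume of $\{z:T(0,z)-T_*\le Cn^{-\tau}\}$, with different constants in the upper and lower bounds. The second factor depends only on $n^\tau$, so $\Lambda(\tau)-r/2$ is proportional to $\tau$. Hence $\ell=r/2$. The estimate $\|h\|\asymp|y|$ holds near every minimizer and gives $\ell_{\rm B}=r/2$. ∎

## D. Proofs of the Results in Section 4

### D.1. Proof of Theorem 4.1

**Linear independence.** Suppose that
$$
\sum_l\Big[A_l\tanh(\nu_l\cdot x)+(B_l\cdot x)\tanh'(\nu_l\cdot x)+\tfrac12(x^\top C_lx)\tanh''(\nu_l\cdot x)\Big]+\mathsf P(x)=0\tag{12}
$$
on $\mathcal X$, where the $C_l$ are symmetric and $\mathsf P$ is a polynomial. Restrict to a generic line $x=ze$, on which the numbers $|\nu_l\cdot e|$ are positive and distinct, and continue meromorphically in $z$. The pole closest to zero belongs to a single $l$, whose three terms have poles of orders one, two, and three. Their coefficients on this line must vanish. Repeating the argument and varying $e$ shows that all $A_l,B_l,C_l$, and $\mathsf P$ vanish. The same holds for any nonzero vectors $\nu_l$ that are distinct up to sign.

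**The flattest minimizers.** Here $T=\sum_s(q_0(w_s)+a_s^2q_1(w_s))$. If $h_\theta=0$, linear independence shows that, after sign changes $(a_s,w_s)\mapsto(-a_s,-w_s)$, the output weights of the neurons with $w_s=\nu_l$ sum to $\alpha_l$. Their contribution to $T$ is smallest exactly when those weights are equal. Every other neuron contributes a nonnegative amount, which is zero only at $(a_s,w_s)=0$. Thus, up to permutations and signs, there is one flattest minimizer, described by (2). It is interior to $\Theta$, and it suffices to work near it.

**Local expansion.** In group $l$, write $a_s=\alpha_l/k_l+\zeta_s$ and $w_s=\nu_l+\delta_s$. Summing over that group, set
$$
A_l=\sum_s\zeta_s,\qquad B_l=\sum_sa_s\delta_s,\qquad C_l=\sum_sa_s\delta_s\delta_s^\top .
$$
The $a_s$ in a group have the same sign, so $\sum_l|C_l|\asymp|\delta|^2$. Let $\iota$ collect the parameters of the idle neurons, and put $M_i=\sum_{s\text{ idle}}a_sw_s^{\otimes(2i-1)}$.

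Up to $O(|\delta|^3+|\iota|^{2j+2})$, the function $h_\theta$ equals the left side of (12) with
$$
\mathsf P(x)=\sum_{i\le j}\mathsf t_i\,M_i\cdot x^{\otimes(2i-1)} .
$$
Here $\mathsf t_i\ne0$ are the odd Taylor coefficients of $\tanh$. Put $E=\sum_l(|A_l|+|B_l|)+|\delta|^2+\sum_{i\le j}|M_i|$. Linear independence and equivalence of norms in finite dimension give
$$
E\le C(\|h\|+|\iota|^{2j+2}),\qquad\|h\|\le C(E+|\iota|^{2j+2}).\tag{13}
$$

The linear terms in the expansion of $T$ involve only $A_l$ and $\sum_s\delta_s=(k_l/\alpha_l)(B_l-\sum_s\zeta_s\delta_s)$. Therefore
$$
T-T_*=\sum_lq_1(\nu_l)\sum_{s\text{ in group }l}\zeta_s^2+T_{\rm idle}+O(E+|\zeta||\delta|),\qquad T_{\rm idle}\asymp|\iota|^2 .
$$
Young's inequality and (13) yield, in a small neighborhood,
$$
c(|\zeta|^2+|\iota|^2)-C\|h\|\le T-T_*\le C(|\zeta|^2+|\iota|^2+\|h\|).\tag{14}
$$
In particular, $\omega(r)\le Cr$ and $\eta_c=0$.

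**Factorization of the volume.** We have $j\tau\le1/2<(j+1)\tau$. By (13) and (14), the set in (1) lies locally between two sets of the form
$$
\{E\le Cn^{-1/2},\ |\zeta|\le Cn^{-\tau/2},\ |\iota|\le Cn^{-\tau/2}\},
$$
with a small and a large constant respectively. Integrating first in $\delta$ and then in $\zeta$, group $l$ contributes a factor comparable to
$$
n^{-p/2-p(k_l-1)/4}\cdot n^{-1/2-(k_l-1)\tau/2}.
$$
Rescale $\iota$ by $n^{\tau/2}$. The idle neurons contribute $n^{-N(p+1)\tau/2}\mathcal P_n$, where
$$
\mathcal P_n=\mathbb P(|M_i|\le C\epsilon_i\text{ for all }i\le j),\qquad\epsilon_i=n^{-1/2+i\tau},
$$
and all coordinates of $\iota$ are now independent and uniform on $[-1,1]$.

Terms of $\Lambda$ proportional to $\tau$ do not affect $\ell$. Theorem 3.4 thus gives the stated limit, with $K/2$ the intercept of the affine piece of $-\lim\log\mathcal P_n/\log n$. It remains to compute this exponent for $N\ge1$, on an interval where $j$ is constant.

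**Case (a).** The vector $(M_1,\dots,M_j)\in\mathbb R^{D_j}$ is a sum of $N$ independent, identically distributed symmetric vectors. The coordinates of one summand are distinct nonconstant monomials of degree at most $2j$.

For a real polynomial $F$ of degree at most $2j$ without constant term, $|\int_{\rm cube}e^{\mathrm iF}|\le C|F|^{-1/(2j)}$, where $|F|$ is the norm of its coefficients (Carbery et al., 1999). The real characteristic function $\chi$ of one summand therefore satisfies $\chi^N\in L^1$ for $N>2jD_j$. Hence the sum has a bounded continuous density.

For even $N$, this density is positive at zero, because $\int\chi^N>0$. Adding one summand, whose support contains zero, preserves positivity. For $N\ge2jD_j+2$, it follows that $\mathcal P_n\asymp\prod_{i\le j}\epsilon_i^{D_i-D_{i-1}}$, with $D_0=0$. Thus $K=D_j$.

**Case (b).** Here $j=1$. Given $a$, the $p$ coordinates of $M_1$ are independent symmetric log-concave variables with standard deviation $|a|/\sqrt3$. Hence
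$$
\mathcal P_n\asymp\mathbb E\min\{1,\epsilon_1/|a|\}^p=\epsilon_1^{\min\{N,p\}+o(1)},
$$
and $K=\min\{N,p\}$.

**Case (c).** Let $\mathsf q$ be the piecewise linear interpolation of $i\mapsto i^2$, so that $\mathsf q(y_N)=N$. Put
$$
\Psi(y)=\frac y2-\frac\tau2\big(\mathsf q(y)+y\big),\qquad y^*=\min\{y_N,j\}.
$$
Then $\epsilon_1\cdots\epsilon_i=n^{-\Psi(i)}$. We show that $\mathcal P_n=n^{-\Psi(y^*)+o(1)}$, which gives $K=y^*$. The case $N=1$ is included by omitting products over pairs.

For the upper bound, condition on $w$ and choose a set $I$ of $i\le\min\{j,N\}$ indices. The map $a_I\mapsto(M_1,\dots,M_i)$ has a Vandermonde Jacobian, so the conditional probability is at most
$$
Cn^{-\Psi(i)}\prod_{s\in I}|w_s|^{-1}\prod_{s<s'\in I}|w_s^2-w_{s'}^2|^{-1}.
$$
Take the geometric mean over all such $I$, and then a weighted geometric mean over two consecutive values of $i$. For every $0\le y<y^*$, this gives
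$$
\mathcal P_n\le Cn^{-\Psi(y)}\int_{[0,1]^N}\prod_sw_s^{-y/N}\prod_{s<s'}|w_s^2-w_{s'}^2|^{-2\Gamma}\,\mathrm dw,\qquad\Gamma=\frac{\mathsf q(y)-y}{2N(N-1)} .
$$
With $t_s=w_s^2$, this becomes the Selberg integral of $\prod t_s^{A-1}\prod|t_s-t_{s'}|^{-2\Gamma}$, where $A=(N-y)/(2N)$. That integral is finite when $0<A\le1$ and $\Gamma<\min\{1/N,A/(N-1)\}$ (Forrester & Warnaar, 2008). These conditions follow from $\mathsf q(y)<N$ and $0<A\le1/2$. Let $y\uparrow y^*$.

For the lower bound, restrict to $|w_s|\le n^{-r}$ with $r\ge0$. The linear form $a\mapsto M_i$ then has norm at most $Cn^{-(2i-1)r}$. Partition $[-\frac12,\frac12]^N$ according to the values of the $M_i$, using intervals of length $c\epsilon_i$. Translate a cell of largest volume so that it contains zero. The translate lies in $[-1,1]^N$ and satisfies all the constraints, so
$$
\mathcal P_n\ge c\,n^{-Nr-\sum_{i\le j}(1/2-i\tau-(2i-1)r)_+}.
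$$
If $j\le y_N$, then $r=0$ gives the exponent $\Psi(j)$. Otherwise, let $i_0=\lfloor y_N\rfloor$ and $r=(\frac12-(i_0+1)\tau)/(2i_0+1)\ge0$. The exponent is then $\Psi(i_0)+(N-i_0^2)r=\Psi(y_N)$.

**The Bayes coefficient.** By (3), $\|h_\theta\|\le n^{-1/2}$ implies $|h_\theta|\le Cn^{-1/2}$ along the first coordinate axis in $\mathcal X$. Fix $w$. If $a$ and $a'$ both satisfy this constraint, then $(a-a')/2$ satisfies it for the zero teacher. The volume defining $\ell_{\rm B}$ is thus at most a constant times the corresponding volume for $p=1$ and $f_*=0$. That volume has exponent $y_m/2$ (Aoyagi & Watanabe, 2005), so $\ell_{\rm B}\ge y_m/2$.

For $p=1$, place $m_0$ neurons within $cn^{-1/2}$ of the teacher, and require the sum of the others to have norm at most $cn^{-1/2}$. The same result gives $\ell_{\rm B}\le m_0+y_{m-m_0}/2$. ∎

### D.2. Proof of Theorem 4.2

With $z_s=w_sX+b_s$, we have
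$$
T=\sum_s\mathbb E\big[\phi(z_s)^2+a_s^2(1+X^2)e^{-z_s^2}\big].
$$
If $h_\theta=0$, analytic continuation and differentiation give
$$
\sum_sa_sw_se^{-(w_sx+b_s)^2/2}=2m\,e^{-x^2/2}\qquad(x\in\mathbb R).
$$
Gaussians with distinct pairs of mean and variance are linearly independent, as one sees by comparing their decay at infinity. After sign changes, therefore, some $k\ge1$ neurons have $(w_s,b_s)=(1,0)$, and their output weights sum to $2m$. Hence
$$
T\ge kq_0+\frac{4m^2q_1}k,\qquad q_0=\mathbb E\phi(X)^2\le\frac13,\qquad q_1=\mathbb E[(1+X^2)e^{-X^2}]\ge\frac2e .
$$
Since $q_0<4q_1$, this bound decreases in $k\in[1,m]$. So the point where all neurons equal $(a,w,b)=(2,1,0)$ is a flattest minimizer.

Suppose that the uniform distribution on real numbers $\xi_1,\dots,\xi_m$ has the same first $t\ge3$ moments as $Z\sim\mathcal N(0,1)$. For small $\delta$, take
$$
a_s=2,\qquad w_s=\sqrt{1+\delta^2},\qquad b_s=\delta\xi_s .
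$$
Gaussian convolution gives $\mathbb E\phi(z+\delta Z)=\phi(z/\sqrt{1+\delta^2})$. Moment matching and Taylor's theorem then give $\|h_\theta\|=O(\delta^{t+1})$.

For any smooth function $F$,
$$
\frac1m\sum_sF(w_sx+b_s)=F(x)+\frac{\delta^2}2\big(xF'(x)+F''(x)\big)+O(\delta^3).
$$
The coefficient of $\delta^2$ is $e^{-x^2}$ for $F=\phi^2$, and $(x^2-1)e^{-x^2}$ for $F(x)=e^{-x^2}$. Consequently,
$$
T-T_*=m\delta^2\,\mathbb E\big[(4X^4-3)e^{-X^2}\big]+O(\delta^3).
$$
The expectation is at most $4/5-3/e<0$. Thus $\omega(C\delta^{t+1})\ge c\delta^2$, so $\gamma\le2/(t+1)$ and $\eta_c\ge(t-1)/(t+1)$. Theorem 3.4(a) gives the claimed lower bound.

It remains to find the nodes. For $t=3$ and any $m\ge2$, take $\pm\sqrt{m/2}$ and $m-2$ zeros.

For general $t$, the vector $(\mathbb EZ,\dots,\mathbb EZ^t)$ lies in the interior of the convex hull of the curve $(z,\dots,z^t)$. Otherwise, a supporting hyperplane would give a nonzero nonnegative polynomial with zero Gaussian mean. The vector is therefore a convex combination of finitely many points of the curve with rational $z$. Gaussian moments are integers, so the weights can be chosen rational. Let $m$ be their common denominator and repeat each node according to its weight. ∎
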